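# Large-Margin Hierarchical Classification in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic perceptron of Liu, Tu, Qian and Zhang approximates the maximum margin in hierarchical classification (HC), but it decodes every training example in every iteration. With $n$ examples of dimension $d$, a label tree with $k$ nodes and features of radius $R$, it takes time $\tilde O(n(d+k)R^2/\epsilon^2)$. We show that for trees of bounded depth and the linear kernel, the same guarantee can be had in time $\tilde O((n+dk)R^2/\epsilon^2)$. This can be less than the size of the input, and we prove a matching lower bound for large $n$ and $d$. The main tool is a multilevel sampling structure that follows the margins of all examples without decoding them. For every tree, a second bound lowers the cost per example of ball acceleration by a polynomial factor. We also treat polynomial and Gaussian kernels.

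## 1 Introduction

Documents, patents and genes are often labeled by subtrees of a fixed taxonomy. Large margin methods learn one classifier for the whole taxonomy by requiring the correct subtree to outscore all others (Cai and Hofmann 2004; Tsochantaridis et al. 2005; Rousu et al. 2006). Each example may then contribute exponentially many constraints, even in a tree with two levels.

Liu et al. (2013) handled these constraints with a stochastic perceptron. With probability $1-O(1/n)$ it comes within $\epsilon$ of the maximum margin $\delta$. After rescaling the features it needs $O(\rho^2\log n)$ iterations, where $\rho=R/\epsilon$. In its kernel form, each iteration spends $O(d+k)$ time on each example, for one kernel evaluation and one dynamic program on the tree.

In binary classification, constant time per example and iteration is enough (Clarkson, Hazan, and Woodruff 2010). There the margin of an example is linear in the weights, so one random coordinate estimates it without bias. A hierarchical margin consists of nested minima and sums, and noise in the node scores becomes a bias that accumulates over the tree.

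In this paper we remove that obstacle. Let the tree have $D$ levels, and put

$$L=\log\frac{4ndk}{\epsilon},\qquad \Gamma=\min\{k,\ (C+CL/D)^{2D}\},\qquad N=\frac{R^2}{\delta\epsilon},$$

where $C$ is a constant. The notation $\tilde O$ hides powers of $L$ whose exponents do not depend on $D$. The factor $\Gamma$ is polylogarithmic for bounded depth; the trees in the experiments of Liu et al. have depth two to four. It is $n^{o(1)}$ if $D=o(\log n)$ and $d,k,1/\epsilon$ are polynomial in $n$.

For the linear kernel we obtain the guarantee of Liu et al. in either of the times

$$\tilde O\big((n\Gamma+dk)\rho^2\big)\qquad\text{and}\qquad \tilde O\big(ndk+n(\Gamma N)^{1/3}(dk)^{2/3}+dkN\big)$$

(Theorem 1). The term $n\Gamma\rho^2$ carries over to polynomial and Gaussian kernels (Theorem 2), and $\Omega(n\rho^2)$ time is necessary already for two levels (Theorem 3).

Section 2 states the problem and compares these bounds with earlier ones. Section 3 gives the algorithm, its analysis and its kernel version. Section 4 proves the lower bound.

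## 2 Problem Formulation

The training set is $\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$, with $n\ge2$, $\mathbf x_i\in\mathbb R^d$ and $\mathbf y_i\in\mathcal Y$. The coordinates of an output are the $k$ nodes of a rooted tree. The set $\mathcal Y\subseteq\{1,-1\}^k$ consists of the labelings in which the parent of every positive non-root node is positive. We write $C(v)$ for the children of $v$, $\mathcal T_v$ for the subtree rooted at $v$, and $k_v=|\mathcal T_v|$. Note that $\sum_v k_v\le kD$.

As in the running time theorem of Liu et al., the output kernel is linear, so $\Phi(\mathbf x,\mathbf y)=\phi(\mathbf x)\otimes\mathbf y$. We scale so that $\|\phi(\mathbf x_i)\|\le1$, and take $R=\sqrt k$. A weight vector $W$ has one block $W_v$ per node, and $B$ is the Euclidean unit ball of such vectors. The feature gap $\Delta\Phi(\mathbf x_i,\mathbf z)=\Phi(\mathbf x_i,\mathbf y_i)-\Phi(\mathbf x_i,\mathbf z)$ has norm at most $2R$.

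**Definition 1** *The margin of $W$ is*

$$m(W)=\min_{i,\ \mathbf z\ne\mathbf y_i}\langle W,\Delta\Phi(\mathbf x_i,\mathbf z)\rangle .$$

*The data are separable if $\delta=\max_{W\in B}m(W)>0$. A vector $W\in B$ is $\epsilon$-optimal if $m(W)\ge\delta-\epsilon$.*

We assume separability. Every output has a node that can be flipped alone, so $\delta\le2$. We may thus assume $\epsilon\le2$, which gives $k\le4\rho^2$ and $k\le 4N$. The shortest vector in the convex hull of the feature gaps is $\delta W_*$, where $W_*$ is the unit vector of maximum margin. Hence $m(W)\le\delta\langle W,W_*\rangle$, and

$$\|W-W_*\|^2\le 2-2m(W)/\delta\qquad(W\in B).\tag{1}$$

Time is counted in real operations, with constant-time access to each input entry.

### 2.1 Earlier Large Margin Methods

Table 1 lists bounds for this problem, for dense inputs and ordinary matrix multiplication. The second row runs Gilbert's algorithm with cached scores. The third applies the optimal method for general maxima of Lipschitz convex functions, at cost $dk$ per evaluation.

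Table 1: Time to find an $\epsilon$-optimal vector, for the linear kernel and $\epsilon\le\delta$ (so $N\le\rho^2$). Logarithms are omitted.

| Method | Time |
|---|---|
| Kernel stochastic perceptron (Liu et al. 2013) | $n(d+k)\rho^2$ |
| Gilbert's algorithm (Gärtner and Jaggi 2009) | $n(d+k)N$ |
| Ball acceleration (Asi et al. 2021) | $ndk\rho^{2/3}+dk\rho^2$ |
| Theorem 1(a) | $n\Gamma\rho^2+dk\rho^2$ |
| Theorem 1(b) | $ndk+n(\Gamma N)^{1/3}(dk)^{2/3}+dkN$ |

If $n\ge\min\{d,k\}$, the last row is at most a constant times each of the first three. Its coefficient of $n$ is smaller than that of ball acceleration by a factor $\Omega(\min\{\rho^2,dk/\Gamma\}^{1/3})$, and $dk/\Gamma\ge d$ for every tree. For an example, take bounded depth, $\epsilon=\delta/2$, $k=\rho$, $d=\rho^2$ and $n\ge dk$. The earlier bounds are $n\rho^4$, $n\rho^4$ and $n\rho^{11/3}$, while ours is $n\rho^2$. Smoothing methods (Zhang, Saha, and Vishwanathan 2010) make more passes than ball acceleration. They avoid its additive term, however, and can be preferable for small $n$.

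The closest results concern binary classification. They are the bound $\tilde O((n+d)/\epsilon^2)$ of Clarkson, Hazan, and Woodruff (2010) and the bound $\tilde O(nd+n(d/\epsilon)^{2/3}+d/\epsilon^2)$ of Carmon et al. (2024). Theorem 1 recovers both when $k=1$. Karmarkar, O'Carroll, and Sidford (2026) improve on them for sparse data or high precision. These three running times are for explicit constraint matrices, and the matrix here has $n(|\mathcal Y|-1)$ rows.

## 3 Perceptron Algorithms for HC

We follow the plan of Carmon et al. (2024): keep the query points on short paths, maintain rough margins along these paths, and correct them by the rejection sampling of Asi et al. (2021). Their data structure maintains linear functions. Our main task is to maintain the values of a dynamic program at nearly the same cost.

### 3.1 Local Margins

For an example $i$ and a node $v$, define

$$H_{i,v}(W)=2y_{iv}\langle W_v,\phi(\mathbf x_i)\rangle+\sum_{c\in C(v)}\chi_{i,c}\big(H_{i,c}(W)\big),\tag{2}$$

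where

$$\chi_{i,c}(h)=\begin{cases}h&\text{if } y_{ic}=1,\\ 0&\text{if } y_{ic}=-1,\ y_{iv}=1,\\ \min(h,0)&\text{if } y_{iv}=-1.\end{cases}$$

Let $\mathcal P$ be the set of pairs $(i,v)$ such that $v$ is the root or its parent is positive in $\mathbf y_i$. Put $\tilde m(W)=\min_{\mathcal P}H_{i,v}(W)$.

**Lemma 1** *For $(i,v)\in\mathcal P$, $H_{i,v}(W)$ is the minimum of $\langle W,\Delta\Phi(\mathbf x_i,\mathbf z)\rangle$ over a fixed nonempty set of outputs $\mathbf z\neq\mathbf y_i$. Hence $\tilde m\ge m$. Moreover, $\tilde m(W)=m(W)$ whenever $\tilde m(W)\ge0$.*

**Proof:** The inner product is the sum of $2y_{iu}\langle W_u,\phi(\mathbf x_i)\rangle$ over the nodes $u$ where $\mathbf z$ differs from $\mathbf y_i$. If $v$ is positive, (2) computes this sum over the positive nodes of $\mathcal T_v$. If $v$ is negative, (2) minimizes it over connected sets with top node $v$. For $(i,v)\in\mathcal P$, flipping any of these sets gives a valid output. This proves the first claim.

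Now take any $\mathbf z\ne\mathbf y_i$. The nodes it turns off form a disjoint union of sets of the first kind. The nodes it turns on form a disjoint union of sets of the second kind. All their top nodes give pairs in $\mathcal P$. So the inner product is at least a nonempty sum of terms $H_{i,v}(W)\ge\tilde m(W)$, which proves the last claim. ∎

Let $G_{i,v}(W)$ be a feature gap attaining the minimum in Lemma 1. For the linear kernel, all $H_{i,v}(W)$ of one example and any one $G_{i,v}(W)$ can be computed in time $O(dk)$.

### 3.2 The Epoch Perceptron Algorithm

For an accuracy $\alpha\in[\epsilon/4,4]$, put $\mu=\alpha/(2L)$ and

$$\Psi(W)=-\mu\log\sum_{\mathcal P}e^{-H_{i,v}(W)/\mu},\qquad p_{i,v}(W)=e^{(\Psi(W)-H_{i,v}(W))/\mu}.$$

Then $p(W)$ is a distribution on $\mathcal P$, and $\tilde m-\alpha/2\le\Psi\le\tilde m$. The soft minimum is concave and increasing in each argument. So by Lemma 1, $\Psi$ is concave and has supergradient $\sum p_{i,v}(W)G_{i,v}(W)$ at $W$.

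Algorithm 1 works in a closed convex set $\mathcal W\subseteq B$ that contains $W_*$ and has diameter at most $2r$, where $0<r\le2$. It queries at running averages, as in Cutkosky (2019). At the end of each epoch it takes back half of the distance moved. This is a Krasnoselskii–Mann step, and it leads to a short proof of the ball acceleration rate.

**Algorithm 1** Epoch Perceptron for HC

1. Input: $\mathcal W$, $r$, $\alpha$, a point $V\in\mathcal W$ and an integer $M\ge1$.
2. Set $T=\lceil L(44rR/\alpha)^2\rceil$, $\eta=r/(R\sqrt T)$, $S=0$ and $s=0$.
3. While $s<T$, run an epoch:
   - Set $b=\min\{\lfloor s/M\rfloor+1,\ T-s\}$ and $W_1=V$.
   - For $t=1,\dots,b$:
     - set $U_t=(W_1+\dots+W_t)/t$ and $Q_t=(S+bU_t)/(s+b)$;
     - sample $(i,v)$ from $p(Q_t)$ and set $G_t=G_{i,v}(Q_t)$;
     - let $W_{t+1}$ be the projection of $W_t+\eta G_t$ onto $\mathcal W$;
     - leave the loop if $\|W_{t+1}-V\|>r/\sqrt M$.
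   - With $t$ the last step made, set $S\leftarrow S+tU_t$, $s\leftarrow s+t$ and $V\leftarrow(V+W_{t+1})/2$.
4. Return $\bar W=S/T$.

### 3.3 Convergence Analysis

We first assume that the sampling is exact.

**Lemma 2** *With probability at least $1-e^{-2L}$, Algorithm 1 runs $O(ML)$ epochs and $\tilde m(\bar W)\ge\delta-\alpha$. In every epoch,*

$$\|Q_t-Q_{t-1}\|\le\frac{4r}{M^{3/2}\,t}\qquad(t\ge2).\tag{3}$$

**Proof:** If $b\ge2$, then $b\le2s/M$. All of $W_1,\dots,W_t$ lie within $r/\sqrt M$ of $V$, and $Q_t-Q_{t-1}=\frac b{s+b}(W_t-U_{t-1})/t$. This gives (3).

Let $W^\circ$ maximize $\Psi$ on $\mathcal W$, and write $\operatorname{gap}(W)=\Psi(W^\circ)-\Psi(W)$. Fix an epoch and let $X=S/s$; terms multiplied by $s=0$ are read as zero. The concave function

$$f(U)=\frac{s+b}b\,\Psi\Big(\frac{S+bU}{s+b}\Big)$$

has supergradient $\bar G_\tau$ at $U_\tau$, where $\bar G_\tau$ is the conditional mean of $G_\tau$. Since $(\tau-1)(U_\tau-U_{\tau-1})=W_\tau-U_\tau$,

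$$\begin{aligned}\tau f(U_\tau)-(\tau-1)f(U_{\tau-1})&\ge f(U_\tau)+\langle\bar G_\tau,W_\tau-U_\tau\rangle\\&\ge f(W^\circ)-\langle\bar G_\tau,W^\circ-W_\tau\rangle.\end{aligned}\tag{4}$$

Suppose the epoch makes $t$ steps, and mark the updated values by primes. Then

$$\begin{aligned}s'\operatorname{gap}(X')-s\operatorname{gap}(X)&\le\frac tb\big[(s+b)\operatorname{gap}(Q_t)-s\operatorname{gap}(X)\big]\\&\le t\,[f(W^\circ)-f(U_t)]\\&\le\sum_{\tau\le t}\langle\bar G_\tau,W^\circ-W_\tau\rangle .\end{aligned}$$

The first line uses the convexity of the gap and the identity $s'X'=(1-\frac tb)sX+\frac tb(s+b)Q_t$. The second uses $bf(W^\circ)\ge s\Psi(X)+b\Psi(W^\circ)$. The third is the sum of (4).

The usual bound for projected gradient steps (Zinkevich 2003) and the parallelogram law give

$$\begin{aligned}\eta\sum_{\tau\le t}\langle G_\tau,W^\circ-W_\tau\rangle&\le\tfrac12\|V-W^\circ\|^2-\tfrac12\|W_{t+1}-W^\circ\|^2+2\eta^2R^2t\\&=\|V-W^\circ\|^2-\|V'-W^\circ\|^2-\tfrac14\|W_{t+1}-V\|^2+2\eta^2R^2t.\end{aligned}$$

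Summing over the epochs,

$$\eta T\operatorname{gap}(\bar W)+\frac14\sum_{\rm epochs}\|W_{t+1}-V\|^2\le6r^2+\eta\sum_{\rm steps}\langle\bar G_\tau-G_\tau,W^\circ-W_\tau\rangle .$$

The last term is a martingale with $T$ increments bounded by $8r^2/\sqrt T$. By Azuma's inequality, the right side is at most $22r^2\sqrt L$ with probability at least $1-e^{-2L}$.

Both terms on the left are nonnegative. Thus $\operatorname{gap}(\bar W)\le\alpha/2$, and $\tilde m(\bar W)\ge\Psi(W_*)-\alpha/2\ge\delta-\alpha$. Also, at most $88M\sqrt L$ epochs end by the distance test. Every other epoch except the last raises $s$ to at least $\max\{s+1,(1+1/M)s\}$. There are $O(M\log 2T)=O(ML)$ of these. ∎

### 3.4 Tracking the Local Margins

We access the inputs through the following primitive.

**Definition 2** *Let $\Delta$ be a weight vector with $\|\Delta\|\le\lambda$. Probes with parameter $\nu$ are random vectors $\xi_u\in\mathbb R^n$, one for each node $u$ and each drawn in time $\tilde O(n)$, such that for all $i$,*

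$$\mathbb E\,\xi_u(i)=\langle\Delta_u,\phi(\mathbf x_i)\rangle,\qquad\sum_u\mathbb E\,\xi_u(i)^2\le\nu^2\lambda^2 .$$

For the linear kernel we use the $\ell_2$-sampling of Clarkson, Hazan, and Woodruff. Draw a coordinate $j$ with probability $\Delta_u(j)^2/\|\Delta_u\|^2$, and put $\xi_u(i)=\|\Delta_u\|^2\mathbf x_i(j)/\Delta_u(j)$. If $\Delta_u=0$, put $\xi_u=0$. This gives $\nu=1$ after $O(dk)$ preparation per vector $\Delta$.

Consider a fixed path $Q_0,\dots,Q_b$, revealed one point at a time. We are given in advance all values $H_{i,v}(Q_0)$ and bounds $\lambda_\tau\ge\|Q_\tau-Q_{\tau-1}\|$. Let $\Lambda=\sum_\tau\lambda_\tau$. There is nothing to do if $\Lambda=0$.

A *sample for node $u$* draws a time $\tau$ with probability $\lambda_\tau/\Lambda$. Its value for example $i$ is zero before time $\tau$. From then on it is $2y_{iu}(\Lambda/\lambda_\tau)\xi_u(i)$, where $\xi_u$ is a fresh probe of $Q_\tau-Q_{\tau-1}$. Thus a sample changes only once along the path.

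Fix an example $i$ and a time $t$. A sample for $u$ has mean $a_u=2y_{iu}\langle(Q_t-Q_0)_u,\phi(\mathbf x_i)\rangle$. The second moments $\sigma_u^2$ satisfy

$$\sum_u\sigma_u^2\le4\sum_{\tau:\lambda_\tau>0}\frac\Lambda{\lambda_\tau}\,\nu^2\lambda_\tau^2=4\nu^2\Lambda^2.\tag{5}$$

We need to estimate $F_v=H_{i,v}(Q_t)-H_{i,v}(Q_0)$. By (2),

$$F_v=a_v+\sum_{c\in C(v)}g_c(F_c),\tag{6}$$

where $g_c(h)=\chi_{i,c}(H_{i,c}(Q_0)+h)-\chi_{i,c}(H_{i,c}(Q_0))$. Each $g_c$ is known, is 1-Lipschitz and vanishes at zero.

We view the sum in (6) as an expectation over a random child and estimate it recursively at several accuracies. This adapts to trees the multilevel estimators for nested expectations of Beck, Jentzen, and Kruse (2020); see also Syed and Wang (2023). Put $Y_{v,0}=0$. For $\ell\ge1$, let

$$Y_{v,\ell}=\big(\text{mean of }4^\ell\text{ samples for }v\big)+\sum_{j=1}^\ell\big(\text{mean of }4^{\ell-j}\text{ copies of }Z_{v,j}\big).$$

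A copy of $Z_{v,j}$ draws a child $c$ with probability $\pi_c=k_c/(k_v-1)$ and equals

$$\big[g_c(Y_{c,j})-g_c(Y_{c,j-1})\big]/\pi_c .$$

All samples and copies are independent. The sum over $j$ is omitted at a leaf.

**Lemma 3** *Let $v$ have height at most $h$, where leaves have height zero. Put $A_v^2=k_v\sum_{u\in\mathcal T_v}\sigma_u^2$ and $e_{h,\ell}=11^h\binom{\ell+h}h$. Then*

$$\mathbb E(Y_{v,\ell}-F_v)^2\le e_{h,\ell}\,4^{-\ell}A_v^2,$$

*and $Y_{v,\ell}$ uses at most $2^h\binom{\ell+h}h4^\ell$ samples.*

**Proof:** For $\ell=0$, (6) and the Cauchy–Schwarz inequality give $|F_v|\le\sum_{\mathcal T_v}\sigma_u\le A_v$. The claim is also clear at a leaf. Otherwise we use induction on $h$.

Let $A^2=k_v\sum_{u\in\mathcal T_v\setminus\{v\}}\sigma_u^2$. Then

$$\sum_cA_c\le A,\qquad\sum_cA_c^2/\pi_c\le A^2,\qquad\sigma_v^2+A^2\le A_v^2,$$

where the first inequality is again Cauchy–Schwarz. The expectations of the $Z_{v,j}$ telescope, so $\mathbb EY_{v,\ell}=a_v+\sum_c\mathbb E\,g_c(Y_{c,\ell})$. Hence the squared bias is at most $e_{h-1,\ell}4^{-\ell}A^2$. Moreover,

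$$\mathbb EZ_{v,j}^2\le\sum_c\frac{2\,\mathbb E(Y_{c,j}-F_c)^2+2\,\mathbb E(Y_{c,j-1}-F_c)^2}{\pi_c}\le(2e_{h-1,j}+8e_{h-1,j-1})\,4^{-j}A^2 .$$

Adding the squared bias and the variances,

$$\mathbb E(Y_{v,\ell}-F_v)^2\le4^{-\ell}\Big(\sigma_v^2+11A^2\sum_{j=0}^\ell e_{h-1,j}\Big)\le e_{h,\ell}4^{-\ell}A_v^2 .$$

The last step uses $\sum_{j=0}^\ell\binom{j+h-1}{h-1}=\binom{\ell+h}h$. By the same identity, the number of samples is at most $4^\ell\big(1+\frac54\,2^{h-1}\binom{\ell+h}h\big)$. This is within the stated bound because $\binom{\ell+h}h\ge2$. ∎

The choices of children and times do not depend on $i$ or $t$. So one random formula serves all examples along the whole path.

**Lemma 4** *Suppose $b\le T$ and $\nu,\Lambda\le e^{O(L)}$. In total time*

$$\tilde O\big(b+nk+n\Gamma\nu^2\Lambda^2R^2/\alpha^2\big),$$

*apart from preparing probes, we can maintain estimates $\hat H_{i,v}$ along the path. With probability at least $1-e^{-2L}/T$, they satisfy $|\hat H_{i,v}-H_{i,v}(Q_t)|\le\mu$ for all $i,v,t$. At any time, a pair in $\mathcal P$ can be drawn with probability proportional to $e^{-\hat H_{i,v}/\mu}$ in time $\tilde O(1)$.*

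**Proof:** It suffices to estimate each $F_v$ with mean squared error at most $\mu^2/4$. Such an estimate is within $\mu$ with probability at least $3/4$. Medians of $O(L)$ independent copies then allow a union bound over $i,v,t$. The weights are kept in a binary tree of partial sums. We give one construction for each term in the definition of $\Gamma$.

*Shallow trees.* Let $q_v=16\nu^2\Lambda^2k_v/\mu^2$, so that $A_v^2\le q_v\mu^2/4$ by (5). If $q_v\le1$, use the estimate zero. Otherwise use $Y_{v,\ell}$ for the least $\ell$ with $4^\ell\ge q_ve_{D,\ell}$. Lemma 3 gives the required error. Since $e_{D,\ell}\le2^{\ell+5D}$, we have $\ell=O(L+D)$. By minimality, $4^\ell\le4q_ve_{D,\ell}$. So the number of samples is at most

$$4q_v\,22^D\binom{\ell+D}D^2\le q_v\,\big(O(1+L/D)\big)^{2D}.$$

At the start, draw all children and times in these formulas and group the samples by time. Each occurrence of $Y_{u,j}$ with $j\ge1$ has samples of its own, so the size of a formula is linear in its number of samples. For each example, store the value of every subexpression; initially all are zero. When the time of a sample arrives, draw its probe and update the $O(D)$ subexpressions above it for each example. A sum is updated by adding the change in one term. Since $\sum_vq_v\le16\nu^2\Lambda^2kD/\mu^2$, the total time is as claimed, with the powers of $D$ absorbed in $C^{2D}$.

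*Arbitrary trees.* Use $q=\lceil16\nu^2\Lambda^2k/\mu^2\rceil$ independent rounds. Each round has one sample per node, all with the same time $\tau$. Let $\hat a_u$ be the mean over the rounds, and solve (6) with $\hat a$ in place of $a$. The error at any node is at most $\sum_u|\hat a_u-a_u|$, whose mean square is at most $k\sum_u\sigma_u^2/q\le\mu^2/4$. Each round causes one recomputation, of cost $\tilde O(nk)$. ∎

### 3.5 Running Time

In each epoch of Algorithm 1 we run a fresh copy of the structure in Lemma 4. To sample from $p(Q_t)$, we propose a pair from the structure, compute $H_{i,v}(Q_t)$ exactly, and accept with probability

$$\min\big\{1,\ \exp\big((\hat H_{i,v}-H_{i,v}(Q_t))/\mu-1\big)\big\}.$$

If all estimates are within $\mu$, the exponent lies in $[-2,0]$. Each proposal is then accepted with probability at least $e^{-2}$, and the accepted pair has exactly the law $p(Q_t)$.

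Lemma 4 assumes a fixed path, so we check that it applies. Consider an ideal run that samples exactly using separate randomness, while the structures only observe it. Condition on this run, and extend each interrupted path by repeating its last point. Lemma 4 shows that all estimates in all epochs are accurate with probability at least $1-e^{-2L}$. In the real run, condition on the whole past, including the randomness of the structures. The next pair has the ideal law as long as the estimates are accurate. So the two runs can be coupled to agree until the first inaccurate estimate.

It follows that, except with probability $O(e^{-2L})$, the conclusions of Lemma 2 hold for the real run and every step needs $O(L)$ proposals.

**Theorem 1** *Suppose the data are separable and the kernel is linear. For every label tree, an $\epsilon$-optimal vector can be found with probability $1-O(1/n)$, without knowing $\delta$, in either of the following times:*

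*(a)* $\tilde O\big((n\Gamma+dk)R^2/\epsilon^2\big)$;

*(b)* $\tilde O\big(ndk+n(\Gamma N)^{1/3}(dk)^{2/3}+dkN\big)$, *where* $N=R^2/(\delta\epsilon)$.

**Proof:** Apart from tracking, each step costs $\tilde O(dk)$, including the preparation of probes. The planned lengths $b$ of all epochs sum to $\tilde O(T+M)$.

(a) Take $\mathcal W=B$, $V=0$, $r=M=1$ and $\alpha=\epsilon/4$. Start each path at $Q_0=0$, where all local margins vanish. By (3) we may use $\lambda_1=1$ and $\lambda_t=4/t$ for $t\ge2$, so $\Lambda=O(L)$. There are $O(L)$ epochs, and Lemma 4 with $k\le4\rho^2$ gives the stated time.

Finally, apply Lemma 4 to the path $0,\bar W$ to estimate $\tilde m(\bar W)$ within $\epsilon/4$. If the estimate is at least $\epsilon/4$, then $m(\bar W)=\tilde m(\bar W)\ge\delta-\epsilon/4$ by Lemmas 1 and 2, and we return $\bar W$. Otherwise $\delta<3\epsilon/4$, and we return zero.

(b) We halve the error in $O(L)$ stages. A stage receives $V\in B$ with $m(V)\ge\max\{0,\delta-2\alpha\}$ and returns a vector with margin at least $\max\{0,\delta-\alpha\}$. The first stage has $V=0$ and $\alpha\in[2,4)$ equal to $\epsilon$ times a power of two. The last has $\alpha=\epsilon$.

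In a stage, compute $m(V)=\tilde m(V)$ and put $r^2=4\alpha/(m(V)+2\alpha)$. Since $\delta\le m(V)+2\alpha$, (1) gives

$$\|V-W_*\|^2\le r^2\le4\alpha/\delta .$$

Let $\mathcal W$ be the intersection of $B$ with the ball of radius $r$ about $V$. Projection onto it is a planar problem and takes time $O(dk)$. Put $N'=(rR/\alpha)^2\le4N$ and $M=\lceil(\Gamma N'/(dk))^{1/3}\rceil$.

At the start of each epoch, take $Q_0=Q_1$ and compute all local margins there in time $O(ndk)$. With $\lambda_1=0$, (3) gives $\Lambda=O(rL/M^{3/2})$. By Lemmas 2 and 4, the stage costs

$$\tilde O\big(M\,ndk+n\Gamma N'/M^2+dkN'\big),$$

which is within (b). At the end, compute $\tilde m(\bar W)$ exactly. If it is nonnegative, it equals $m(\bar W)$, and the stage returns $\bar W$. Otherwise $\delta<\alpha$, and the stage returns zero. The total failure probability is $O(Le^{-2L})=O(1/n)$. ∎

Up to logarithms, bound (a) is below the input size once $d\gg\Gamma\rho^2$ and $n\gg k\rho^2$. Bound (b) uses the exact passes only as a subroutine. If sparsity or fast matrix multiplication reduces their cost to $nP$, with $P\ge k$, the same proof replaces $dk$ by $P$ in its first two terms.

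### 3.6 The Kernel Version

Liu et al. also use polynomial and Gaussian kernels. We build probes for them from random features (Rahimi and Recht 2007; Kar and Karnick 2012); Clarkson, Hazan, and Woodruff give related unbiased kernel estimators. The features serve only to propose examples, so the classifier and its margin belong to the exact kernel.

**Theorem 2** *Suppose the data are separable. Let the kernel be $(a+\mathbf x^\top\mathbf x')^q$ with $a\ge0$ and fixed degree $q$, or $\exp(-\|\mathbf x-\mathbf x'\|^2/(2\gamma))$ with $\|\mathbf x_i\|^2=O(\gamma)$. With probability $1-O(1/n)$, an $\epsilon$-optimal kernel expansion can be found in time*

$$\tilde O\big(nd+n\Gamma\rho^2+\min\{n,\rho^2\}(d+k)\rho^2\big).$$

**Proof:** Run the algorithm of Theorem 1(a), storing each vector by its coefficients on the $n'\le\min\{n,T\}$ examples selected so far. Updating the coefficients, or computing all node scores of one example, costs $O(n'(d+k))$. The scores of the selected example also let us update $\|W_t\|^2$ and $\langle W_t,V\rangle$, and hence $\|V\|^2$. This accounts for the last term. It remains to construct probes with $\nu=\tilde O(1)$.

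Absorb $\sqrt a$ as an extra coordinate, or rescale so that $\gamma=1$. Then $\|\mathbf x_i\|\le\beta$, where $\beta=1$ in the polynomial case and $\beta\ge1$ is a constant in the Gaussian case. Pad $d$ to a power of two. Apply random signs and the normalized Walsh–Hadamard transform (Ailon and Chazelle 2006). This takes time $\tilde O(nd)$ and preserves the kernel. By Hoeffding's inequality, with probability $1-O(1/n)$ all entries satisfy $d\,\mathbf x_i(j)^2\le\kappa\beta^2$, where $1\le\kappa=O(L)$.

Suppose $f$ is a random function such that $\mathbb Ef(\mathbf x)\overline{f(\mathbf x')}$ equals the kernel. For $\Delta_u=\sum_j\omega_j\phi(\mathbf x_j)$, put

$$f(\Delta_u)=\sum_j\omega_jf(\mathbf x_j),\qquad\xi_u(i)=\operatorname{Re}\big(f(\Delta_u)\overline{f(\mathbf x_i)}\big).$$

Then $\xi_u$ has the required mean, and $\mathbb E|f(\Delta_u)|^2=\|\Delta_u\|^2$. Below, the $j_l$ are independent uniform coordinates.

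*Polynomial kernel.* Take $f(\mathbf x)=\prod_{l=1}^q\sqrt d\,\mathbf x(j_l)$. Since $f(\mathbf x_i)^2\le\kappa^q$, we get $\nu^2=\kappa^q$.

*Gaussian kernel.* For an integer $p\ge2$, let $P$ be Poisson with mean $\zeta=p^2\kappa\beta^4$. With independent random signs $\varsigma_l$, take

$$f(\mathbf x)=e^{-\|\mathbf x\|^2/2}\prod_{l=1}^P\Big(1+\sqrt{-1}\,\varsigma_l\sqrt{d/\zeta}\;\mathbf x(j_l)\Big).$$

This represents the kernel because $\mathbb E(1+\mathbf x^\top\mathbf x'/\zeta)^P=e^{\mathbf x^\top\mathbf x'}$. The numbers $\theta_j=d\,\mathbf x_i(j)^2/\zeta$ satisfy $\theta_j\le\kappa\beta^2/\zeta\le1/p$ and $\zeta\,\mathbb E_j\theta_j=\|\mathbf x_i\|^2$. Therefore

$$\mathbb E|f(\mathbf x_i)|^{2p}=\exp\big(\zeta\,\mathbb E_j[(1+\theta_j)^p-1-p\theta_j]\big)\le\exp\big(\zeta p^2\,\mathbb E_j\theta_j^2\big)\le e .$$

Each step adds at most $2\eta\le2$ to the $\ell_1$ norm of the coefficients of a node. Averaging and projection onto $B$ preserve such bounds. So every path increment has $\sum_j|\omega_j|\le4T$. Splitting according to whether $|f(\mathbf x_i)|\le2$,

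$$\begin{aligned}\mathbb E\,\xi_u(i)^2&\le4\|\Delta_u\|^2+4^{2-p}\,\mathbb E\big[|f(\Delta_u)|^2|f(\mathbf x_i)|^{2p-2}\big]\\&\le4\|\Delta_u\|^2+4^{2-p}e\,(4T)^2 .\end{aligned}$$

The second line follows from the inequalities of Hölder and Minkowski. All $\lambda_\tau$ are at least $1/T$, so a suitable $p=\Theta(L)$ gives $\nu^2=5$. By the Poisson tail bound, all draws of $P$ are $O(L^3)$ except with probability $O(1/n)$. Each probe then takes time $\tilde O(n)$. ∎

## 4 A Lower Bound

We show that the term $nR^2/\epsilon^2$ is necessary, including its factor $R^2=k$. The idea of planting a single entry is due to Clarkson, Hazan, and Woodruff (2010). We arrange that the decisive constraints flip the entire tree.

**Theorem 3** *Let the tree consist of a root and $k-1\ge1$ leaves. Let $\epsilon\le1/(64k)$ and $n,d\ge\rho^2$. For the linear kernel, any algorithm that outputs the entries of an $\epsilon$-optimal vector with probability at least $2/3$ on all separable inputs must read $\Omega(nR^2/\epsilon^2)$ input entries in the worst case.*

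**Proof:** Put $J=\lfloor\rho^2/100\rfloor\ge40k^3$ and $\omega=\sqrt{k/J}\ge10\epsilon$. We use the coordinate vectors $\mathbf e_*,\mathbf e_0,\dots,\mathbf e_J$. For a vector $\mathbf a$, its positive example is $(\mathbf e_*+\mathbf a)/2$ with all labels $1$. Its negative example is $(\mathbf e_*-\mathbf a)/2$ with all labels $-1$.

The *base* input contains both examples of each of $\mathbf e_0/\sqrt J,\mathbf e_1,\dots,\mathbf e_J$. The remaining $n-2J-2\ge n/2$ examples are copies of the positive example of $\mathbf e_0/\sqrt J$. A *planted* input replaces one copy by the positive example of $\mathbf e_0/\sqrt J-\mathbf e_j$, for some $j\ge1$. It differs from the base input in one entry, and there are at least $nJ/2$ possible positions.

First we bound the maximum margins from below. Let $\mathbf u=c\sqrt J\,\mathbf e_0+\sum_{j\ge1}\mathbf e_j$, with $c=1$ for the base input and $c=2$ for a planted one. Then $\mathbf u^\top\mathbf a\in[1,2]$ for every $\mathbf a$ used. Give each leaf the weight $\mathbf u/k+2\mathbf e_*$, and give the root the weight $\mathbf u/k-2(k-1)\mathbf e_*$.

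Every leaf $v$ then has $2W_v^\top\mathbf x\ge1$ on every example, and flipping all labels gives the gap $\mathbf u^\top\mathbf a\ge1$. On a positive example, any other alternative removes only leaves. On a negative example, any other alternative contains the root and omits some leaves, which increases the gap. So $m(W)\ge1$, while

$$\|W\|^2=(1+c^2)J/k+4k(k-1)\le(1.1+c^2)/\omega^2 .$$

Thus $\delta\ge0.69\omega$ for the base input and $\delta\ge0.44\omega$ for each planted input.

Suppose some $W\in B$ is $\epsilon$-optimal for the base input and for a planted input. Let $\mathbf w=\sum_vW_v$, so $\|\mathbf w\|^2\le k$. Flipping all labels of the base examples gives $w_j\ge0.59\omega+|w_*|$ for every $j\ge1$. Flipping all labels of the planted example gives $w_0/\sqrt J\ge0.34\omega+w_j-w_*\ge0.93\omega$. Hence

$$k\ge\|\mathbf w\|^2\ge(0.59^2+0.93^2)J\omega^2>k,$$

a contradiction.

Now suppose the algorithm reads at most $q$ entries. On the base input, some planted position is read with probability at most $2q/(nJ)$. On the corresponding planted input, the algorithm then fails with probability at least $2/3-2q/(nJ)$. This forces $q\ge nJ/6$. ∎

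In this range, Theorem 1(a) is optimal up to logarithms whenever $n\ge dk$.

## 5 Conclusion

A stochastic perceptron for hierarchical classification does not have to decode every example in every iteration. For bounded depth, the cost per example and iteration falls from $d+k$ to a polylogarithm for linear, polynomial and Gaussian kernels. For the linear kernel the resulting leading term is optimal, and for every tree the cost per example is polynomially below that of ball acceleration.

The results are theoretical, and the constants are large. We have not shown that the additive term $dk\rho^2$ is necessary, and Theorem 2 does not cover arbitrary kernels. For deep trees, such as complete binary trees, our bounds have $\Gamma=k$, and we do not know whether this can be reduced.
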